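# Universal Measures without a Reference Measure: A Dichotomy for Semialgebraic Refinements of Ranks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Universal Bayesian measures treat discrete and continuous data alike, but they need a reference measure that dominates the source. We ask how much of a sample can be described universally when no such measure is given. The sample is reduced to the answers to finitely many comparisons, such as $x_i<x_j$, $|x_i-x_j|<1$ or $x_i+x_j<2x_k$. For scalar data and semialgebraic comparisons that include the order, we prove a dichotomy. If every comparison is a Boolean combination of two-variable ones, a single measure has redundancy $o(n)$ almost surely for every stationary ergodic source with finite divergence rate from the product of its own marginals. The marginals are arbitrary. Otherwise, for every measure and every $r_n=o(n\log n)$, some i.i.d. source forces redundancy at least $r_n$ infinitely often, while $O(n\log n)$ is attained by counting. We also show that the finiteness condition is sharp for two attributes, that the tree of nested dyadic histograms has no universal measure, and that ranks preserve finite information rates.**

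## I. Introduction

Suppose that an attribute has a density together with a point mass at an unknown position. We would like to apply the MDL/Bayesian criteria to it. These criteria replace the unknown source $\mu$ by a measure $\nu$ such that, with probability one,

$$\frac1n\log\frac{d\mu^n}{d\nu^n}(x^n)\to0. \tag{1}$$

Ryabko [17] constructed such a $\nu$ for densities by weighting nested histograms. Suzuki [18] extended the construction to sources dominated by a reference measure $\eta$, which may be neither discrete nor continuous, under a convergence condition on the quantized divergences. Dębowski [5] showed that, for finite $\eta$, the construction works for every stationary ergodic source with finite divergence rate from $\eta$.

All three results fix $\eta$ in advance, and for (1) this cannot be avoided. A finite measure has only countably many atoms, so (1) already fails in our opening problem. Even when the support is a known countably infinite set, there is no universal code for all i.i.d. sources [9], [7].

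To dispense with $\eta$, we must therefore discard part of the data. Orlitsky, Santhanam and Zhang [12] kept only the equalities $x_i=x_j$, and proved that these can be coded universally for all i.i.d. sources. Equality patterns of dependent sources were studied in [13], [6]. For continuous data, however, equalities carry no information. Ranks do, and they have been used to measure complexity [1] and to test independence with histograms [8].

In this paper we determine how much can be kept. Theorem 1 gives a universal measure for any finite family of pairwise comparisons, and for all stationary ergodic sources with finite dependence rate. It allows unknown atoms, singular parts and infinite entropy. Theorem 2 is the converse for scalar data: adding to the ranks any semialgebraic comparison that is not pairwise rules out every redundancy bound of order $o(n\log n)$, even for i.i.d. sources. To our knowledge both results are new.

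The dividing line corresponds to the one between trivial and nontrivial o-minimal structures [10], [14]. Related gaps in the number of finite substructures appear in [4]. Counting alone does not decide our question, as Theorem 3 shows.

Section II gives the definitions. Section III states the positive result, and Section IV the lower bounds. Section V returns to feature selection, and Section VI concludes. The proofs are in the appendices. Logarithms are to base two.

## II. Sources and Patterns

### A. Sources

Let $\mu$ be a stationary ergodic source with $d$ real attributes, $X_t=(X_t^{(1)},\dots,X_t^{(d)})$. Let $\mu_0$ be the source under which all the scalars $X_t^{(a)}$ are independent and have the same marginals as under $\mu$. The *dependence rate* is

$$I(\mu):=\lim_{n\to\infty}\frac1nD(\mu^n\|\mu_0^n)=\sup_n\frac1nD(\mu^n\|\mu_0^n).$$

The two expressions agree by superadditivity.

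The rate is $0$ for every scalar i.i.d. source. It is the mutual information $I(X_1;X_2)$ for a scalar Markov chain, and the mutual information of the two attributes for i.i.d. pairs. It is finite whenever $\mu$ has finite divergence rate from some i.i.d. source with independent attributes.

### B. Comparisons

A *comparison* is a Borel set $S\subseteq\mathbb R^k$ together with attributes $a_1,\dots,a_k$. Fix a finite family $\mathcal S$ of comparisons. The *pattern* $Z_n$ records whether

$$(X_{t_1}^{(a_1)},\dots,X_{t_k}^{(a_k)})\in S$$

for each comparison in $\mathcal S$ and all $t_1,\dots,t_k\le n$. It takes finitely many values, and we write $P^n$ for its law. The *ranks* are the pattern of the comparisons $x<y$ within each attribute. They also record ties.

A *measure* $Q$ is a sequence of nonnegative functions $Q^n$ on patterns with $\sum_zQ^n(z)\le1$. Its *redundancy* is

$$R_n:=\log\frac{P^n(Z_n)}{Q^n(Z_n)}.$$

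We call $Q$ *universal* for $\mu$ if $R_n/n\to0$ with probability one. Since $\Pr(R_n\le-\gamma n)\le2^{-\gamma n}$ for $\gamma>0$, only the upper limit is in question.

A Borel set $M\subseteq\mathbb R^2$ is *monotone* if its indicator is monotone in each argument, with a fixed direction for each. A comparison is *pairwise* if it is a finite Boolean combination of conditions $(x_i,x_j)\in M$ with $M$ monotone. It is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities.

Every semialgebraic subset of the plane is pairwise, because it decomposes into cells bounded by vertical lines and graphs of monotone functions [3].

*Example 1:* The comparisons $x<y$, $x+y>0$ (signed ranks), $|x-y|<1$ (recurrence plots), $x<2y$ and $x<c$ (quantization) are pairwise.

### C. Universal Densities

We use the following known result, and only with the Lebesgue reference measure.

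*Proposition 1 (Barron [2]; Dębowski [5, Theorem 5]):* There are probability measures $\nu^n$ on $([0,1]^d)^n$, with densities $g_n$, that have the following property. If a stationary ergodic process $U$ on $[0,1]^d$ has densities $f_n$ and $I=\lim\frac1nE\log f_n(U^n)<\infty$, then with probability one

$$\tfrac1n\log f_n(U^n)\to I,\qquad \tfrac1n\log g_n(U^n)\to I.$$

## III. A Universal Measure for Pairwise Comparisons

*Theorem 1:* For every $d$ and every finite family of pairwise comparisons, there is a measure $Q$ that is universal for all stationary ergodic $\mu$ with $I(\mu)<\infty$.

The proof is in Appendix A. After the marginals are made uniform, each monotone set becomes a region bounded by an unknown Lipschitz curve. A fixed Lipschitz curve is differentiable almost everywhere, so $o(n)$ bits describe the region up to area $o(1/n)$. Given that description and the transformed sample, a further $o(n)$ bits recover the pattern.

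*Example 2:* Let $X$ be a stationary ergodic Markov chain on $\mathbb R$ with $I(X_1;X_2)<\infty$. Its marginal may combine a density, a Cantor part and infinitely many atoms, all unknown. One $Q$ is universal for the joint pattern of the comparisons in Example 1, for all such chains.

## IV. Lower Bounds

### A. Semialgebraic Comparisons

Let $d=1$. A semialgebraic pattern is determined by the signs of $n^{O(1)}$ polynomials of bounded degree in $n$ variables. There are $2^{O(n\log n)}$ such sign vectors [15]. The uniform measure on patterns thus has $R_n=O(n\log n)$ for every source. Beyond the pairwise case, this order cannot be improved.

*Theorem 2:* Let $d=1$, and let $\mathcal S$ be a finite family of semialgebraic comparisons that contains $x<y$. Suppose that some member is not pairwise. Then, for every $Q$ and every $r_n=o(n\log n)$, there is an i.i.d. source for which, with probability one, $R_n\ge r_n$ infinitely often.

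The proof is in Appendices B and C. Together with Theorem 1, it gives the dichotomy.

*Corollary 1:* For $d=1$ and a finite semialgebraic family containing $x<y$, the following are equivalent:

1) Every comparison is pairwise.
2) Some $Q$ is universal for all stationary ergodic sources with $I(\mu)<\infty$.
3) For some $Q$ and some $r_n=o(n\log n)$, every i.i.d. source satisfies $R_n\le r_n$ eventually, with probability one.

*Example 3:* The conclusion of Theorem 2 holds if we add to the ranks any one of $x+y<2z$, $x+y=z$, or the nearest-neighbor comparison $|x-y|<|x-z|$. In each case the boundary contains part of a plane involving all three variables, so Step 2 of Appendix C applies.

### B. Nested Histograms

The measures of [17], [18] are built on nested partitions. For the dyadic partitions of $[0,1)$, the tree that they induce on a sample is described by the comparison

$$S_{\rm tree}:=\{(x,y,z):\text{some dyadic interval contains }x\text{ and }y\text{ but not }z\}.$$

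This set is not semialgebraic. As in the pairwise case, sorted samples have only $2^{O(n)}$ patterns. Nevertheless, there is no universal measure.

*Theorem 3:* Let $\mathcal S=\{<,S_{\rm tree}\}$. Some $Q$ has $R_n\le3n$ for all i.i.d. sources on $[0,1)$. There is a constant $c_0>0$ such that, for every $Q$, some i.i.d. source without atoms has $\limsup R_n/n\ge c_0$ with probability one.

The proof is in Appendix D.

### C. Infinite Dependence Rate

For i.i.d. discrete pairs, $I(\mu)$ is the expectation of the information density

$$\imath:=\log\frac{p(X^{(1)},X^{(2)})}{p(X^{(1)})\,p(X^{(2)})}.$$

No weaker moment of $\imath$ suffices in Theorem 1.

*Theorem 4:* Let $d=2$, and let the pattern be the ranks. Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\psi(t)=o(t)$. For every $Q$, there is a discrete i.i.d. source with $E\psi(\imath^+)<\infty$ and $\limsup R_n/n=\infty$ with probability one.

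The proof is in Appendix B.

## V. MDL/Bayesian Criteria Based on Ranks

Passing to patterns loses none of the dependence rate. Let $P_0^n$ be the law of $Z_n$ under $\mu_0$.

*Theorem 5:* If the pattern includes the ranks and $\mu$ is stationary ergodic with $I(\mu)<\infty$, then with probability one

$$\frac1n\log\frac{P^n(Z_n)}{P_0^n(Z_n)}\to I(\mu).$$

The proof is in Appendix E.

For feature selection, assume $I(\mu)<\infty$. Let $Y$ be one attribute, and let $F$ be a set of other attributes. Write $Q_F^n$ for the measure of Theorem 1 evaluated at the ranks of the attributes in $F$, with $Q^n_\emptyset=1$. For ranks, $P_0^n$ factorizes over the attributes. Theorems 1 and 5 and the chain rule for divergence therefore give, with probability one,

$$\frac1n\log\frac{Q^n_{F\cup\{Y\}}}{Q^n_F\,Q^n_{\{Y\}}}\to\lim_{n\to\infty}\frac1nI(X_F^n;Y^n).$$

Now maximize $\pi[F]\,Q^n_{F\cup\{Y\}}/Q^n_F$, where $\pi$ is a positive prior. This is the rank version of the criterion in [18, Section V-B]. It eventually selects only sets $F$ with the largest information rate about $Y$. It needs no reference measure, allows any real $Y$, and is unchanged by strictly increasing transformations of the attributes. We do not claim that the selected set is minimal.

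## VI. Concluding Remarks

For scalar semialgebraic refinements of the ranks, the reference measure can be removed exactly when the comparisons are pairwise. Any other such comparison raises the attainable redundancy from $o(n)$ to the order $n\log n$.

Theorem 1 gives no rate of convergence and no efficient algorithm, and the lower bounds hold along subsequences of sample sizes. Theorem 3 shows that general Borel comparisons have at least one intermediate regime. Their classification remains open.

## Appendix A: Proof of Theorem 1

The pattern is a fixed function of finitely many, say $b$, matrices

$$\big[\,1\{(X_s^{(a)},X_t^{(a')})\in M\}\,\big]_{s,t\le n}$$

with $M$ monotone. Write $I=I(\mu)$, and let $\delta,\varepsilon\in\{1/3,1/4,\dots\}$.

*Step 1: uniform marginals.* We use the distributional transform [16]. Let $F_a$ be the distribution function of attribute $a$. With independent uniform variables $\xi_t^{(a)}$, put

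$$U_t^{(a)}:=(1-\xi_t^{(a)})F_a(X_t^{(a)}-)+\xi_t^{(a)}F_a(X_t^{(a)}).$$

Then $X_t^{(a)}=F_a^{-1}(U_t^{(a)})$ almost surely. The process $U$ is stationary ergodic, since it is a factor of the product of an ergodic process and an i.i.d. process.

The same transform takes $\mu_0^n$ to Lebesgue measure. Hence $U^n$ has the density $f_n$ obtained by composing $d\mu^n/d\mu_0^n$ with the maps $F_a^{-1}$, and Proposition 1 applies with rate $I$.

Replace each $M$ by its preimage under $(F_a^{-1},F_{a'}^{-1})$. This is an unknown monotone subset of $(0,1)^2$ whose directions of monotonicity are known.

*Step 2: approximating a monotone set.* By reflecting the axes, we may assume that $M$ is closed downward. There is then a 1-Lipschitz function $\ell:[-1,1]\to[0,2]$ such that a point $(u,v)$ of the square is in $M$ if $u+v<\ell(u-v)$, and is outside $M$ if $u+v>\ell(u-v)$.

Divide $[-1,1]$ into $N=\lceil\varepsilon n\rceil$ equal intervals, and let $\ell_N$ be the linear interpolant of $\ell$. On each interval, $\ell_N'$ is the average of $\ell'$. Thus $\ell_N'\to\ell'$ in $L^1$, and

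$$\int|\ell-\ell_N|\le\frac2N\int|\ell'-\ell_N'|=o(1/n).$$

Round the values at the nodes down to multiples of $\varepsilon/n$, and call the resulting interpolant $\tilde\ell$. For large $n$, the set $\tilde M=\{u+v<\tilde\ell(u-v)\}$ differs from $M$ on an area of at most $2\varepsilon/n$.

In units of $\varepsilon/n$, each increment of $\tilde\ell$ between nodes is an integer of absolute value at most $2/\varepsilon^2+1$. So $\tilde M$ belongs to a list of at most

$$(2n/\varepsilon+1)(4/\varepsilon^2+3)^N$$

sets, and this list does not depend on $\mu$.

We treat the diagonal separately. For large $n$, the set $\Delta=\{u:(u,u)\in M\}$, taken before any reflection, differs by length at most $\sqrt\varepsilon$ from a union $\tilde\Delta$ of intervals $[j/N,(j+1)/N)$. There are $2^N$ such unions.

*Step 3: few scalars are affected.* Let $B$ be the union of the $b$ sets $M\triangle\tilde M$ and their transposes. Its area is at most $4b\varepsilon/n$. Call $v$ *heavy* if the section of $B$ at $v$ has length greater than $\sqrt\varepsilon/n$. The heavy points have total length at most $4b\sqrt\varepsilon$.

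List the scalars of $U^n$ as $V_1,\dots,V_{dn}$. Call $i$ *exceptional* if at least one of the following holds:

- $V_i$ is heavy;
- $V_i$ lies in one of the sets $\Delta\triangle\tilde\Delta$;
- $(V_j,V_i)\in B$ for some $j<i$ with $V_j$ not heavy.

The sets $\tilde M$ and $\tilde\Delta$ give the correct value of every matrix entry whose row and column are both nonexceptional.

Under Lebesgue measure, the conditional probability that $i$ is exceptional, given the earlier scalars, is at most $\beta=(5b+d)\sqrt\varepsilon$. When $\beta\le1$, the event that at least $\delta n$ indices are exceptional therefore has Lebesgue measure at most $2^{dn}\beta^{\delta n}$. Its intersection with $\{f_n\le2^{(I+1)n}\}$ has true probability at most

$$2^{(I+1+d)n}\beta^{\delta n}.$$

This is summable if $\varepsilon$ is small enough in terms of $\delta$, $I$, $b$ and $d$. For such $\varepsilon$, Proposition 1 and the Borel–Cantelli lemma show that, with probability one, fewer than $\delta n$ indices are exceptional for all large $n$.

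*Step 4: recovering the pattern.* Sort the rows and columns of one matrix by their $U$-values, in the appropriate directions. By monotonicity, there is a unique interleaving of the $n$ rows and $n$ columns such that an entry is $1$ exactly when its row precedes its column. Regard this interleaving as a binary word of length $2n$.

The nonexceptional submatrix determines this word with at most $2\delta n$ letters deleted. The positions and values of the deleted letters can be specified in at most $2^{2n(h_2(\delta)+\delta)}$ ways, where $h_2$ is the binary entropy. The set of exceptional indices can be specified in at most $2^{dnh_2(\delta)}$ ways.

Each choice of these data and of the sets $\tilde M,\tilde\Delta$ defines a Borel map $\chi$ from $u^n$ to a pattern. The map is left undefined where the data are inconsistent. We obtain a list $\mathcal D_n(\delta,\varepsilon)$ of maps that does not depend on $\mu$. For large $n$,

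$$|\mathcal D_n(\delta,\varepsilon)|\le2^{\gamma n},\qquad\gamma:=C\big(h_2(\delta)+\varepsilon\log(1/\varepsilon)\big),$$

where $C$ depends only on $b$ and $d$.

*Step 5: the measure.* With positive weights $w(\delta,\varepsilon)$ that sum to one, define

$$Q^n(z):=\sum_{\delta,\varepsilon}\frac{w(\delta,\varepsilon)}{|\mathcal D_n(\delta,\varepsilon)|}\sum_{\chi\in\mathcal D_n(\delta,\varepsilon)}\nu^n(\chi=z).$$

Fix $\delta,\varepsilon$ as in Step 3, and write $w=w(\delta,\varepsilon)$. Let $G_n$ be the event that $f_n\le2^{\gamma n}g_n$ and that $Z_n=\chi(U^n)$ for some $\chi\in\mathcal D_n(\delta,\varepsilon)$. With probability one, $G_n$ holds for all large $n$. For every $z$,

$$Q^n(z)\ge w2^{-\gamma n}\nu^n(G_n,\,Z_n=z)\ge w2^{-2\gamma n}\Pr(G_n,\,Z_n=z).$$

Summing over the $z$ with $Q^n(z)<2^{-3\gamma n}P^n(z)$ gives

$$\Pr(G_n,\,R_n>3\gamma n)\le w^{-1}2^{-\gamma n}.$$

Hence $\limsup R_n/n\le3\gamma$ with probability one. We can make $\gamma$ arbitrarily small. □

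## Appendix B: Grids and the Proof of Theorem 4

The first lemma is the usual argument with a randomly chosen source; compare [7], [11].

*Lemma 1:* Let $\mu_\theta$ be sources indexed by a random parameter $\theta$. Let $n_1<n_2<\cdots$ and $\rho_k\ge k$, and let $T_k(\theta)$ be sets of patterns of length $n_k$. Suppose that:

1) for every $\theta$, with $\mu_\theta$-probability one, $Z_{n_k}\in T_k(\theta)$ for all large $k$;
2) for every pattern $z$, $\Pr_\theta(z\in T_k(\theta))\le2^{-3\rho_k}$.

Then for every $Q$ there is a $\theta$ such that, with $\mu_\theta$-probability one, $R_{n_k}\ge\rho_k$ for all large $k$.

*Proof:* By 2), $E_\theta Q^{n_k}(T_k(\theta))\le2^{-3\rho_k}$. Markov's inequality and the Borel–Cantelli lemma give a $\theta$ with $Q^{n_k}(T_k(\theta))\le2^{-2\rho_k}$ for all large $k$. For those $k$,

$$\mu_\theta\big(Z_{n_k}\in T_k(\theta),\ R_{n_k}<\rho_k\big)\le2^{\rho_k}Q^{n_k}(T_k(\theta))\le2^{-\rho_k}.$$

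Apply the Borel–Cantelli lemma again, and use 1). □

We say that $\mathcal S$ *reads a grid* if there is a constant $c$ with the following property. For every $m$, there are a set $Y\subset\mathbb R^d$ with $|Y|\le cm$, and nonempty sets $W_1,\dots,W_{m^2}\subset\mathbb R^d$ with $|W_j|\le c$, such that

$$J(x^n):=\{j:W_j\subseteq\{x_1,\dots,x_n\}\}$$

satisfies, for all $n$:

- $|J(x^n)|\le n$;
- as $x^n$ ranges over the samples that contain $Y$ and have a given pattern, $J(x^n)$ takes at most $2^{cn}n^{cm}$ values.

Informally, $O(m)$ known points suffice to tell $m^2$ other configurations apart.

*Lemma 2:* Suppose that $\mathcal S$ reads a grid. Let $\psi\ge1$ be nondecreasing, and suppose that $r_n/n\to\infty$ and $r_n\psi(\log n)=o(n\log n)$. For every $Q$, there is a discrete i.i.d. source $p$ with $E\psi(-\log p(X_1))<\infty$ for which, with probability one, $R_n\ge r_n$ infinitely often.

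*Proof:* For $k=1,2,\dots$ in turn, choose $n=n_k>n_{k-1}$ large enough for the estimates below. Put

$$m=\lceil n^{3/4}\rceil,\qquad s=\lceil20r_n/\log n\rceil\le n,$$

and take the sets $Y$ and $W_j$ for this $m$. Let $\theta_k$ be a uniformly random $s$-element subset of $\{1,\dots,m^2\}$, independently for each $k$.

Give mass $n^{-7/8}$ to each point of $Y$. For each $j\in\theta_k$, give mass $k/n$ to each point of $W_j$. Masses given to the same point are added. The total mass at level $k$ is at most

$$w_k=cmn^{-7/8}+cks/n.$$

The hypotheses imply $\psi(\log n)=o(\log n)$ and $s\,\psi(\log n)=o(n)$. We may therefore require $w_k\psi(\log n)\le2^{-k-1}$.

After all levels are assigned, put the remaining mass, which is at least $1/2$, at the origin. Every point used at level $k$ has mass at least $1/n_k$, so

$$E\psi(-\log p(X_1))\le\psi(1)+\sum_kw_k\psi(\log n_k)<\infty.$$

Let $T_k(\theta)$ consist of the patterns of samples $x^n$ that contain $Y$ and satisfy $|J(x^n)\cap\theta_k|\ge s/2$.

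The sample misses a point of $Y$ with probability at most $cm\exp(-n^{1/8})\le2^{-k}$. For each $j\in\theta_k$, it misses a point of $W_j$ with probability at most $ce^{-k}$. By Markov's inequality, this happens for more than half of these $j$ with probability at most $2ce^{-k}$. The bounds are summable, which proves 1) of Lemma 1.

For a fixed $J$ with $|J|\le n$,

$$\Pr\nolimits_\theta(|J\cap\theta_k|\ge s/2)\le2^s(n/m^2)^{s/2}\le2^nn^{-s/4}\le2^{n-5r_n}.$$

Consequently, for large $n$,

$$\Pr\nolimits_\theta(z\in T_k(\theta))\le2^{cn}n^{cm}2^{n-5r_n}\le2^{-3r_n}.$$

Lemma 1 applies with $\rho_k=r_{n_k}$. □

*Proof of Theorem 4:* Take $Y=\{(a,a):1\le a\le m\}$ and $W_{(a,a')}=\{(a,a')\}$ for integers $1\le a,a'\le m$. Once a sample index is specified for each point of $Y$, the ties in the two attributes determine $J(x^n)$. Hence the ranks read a grid.

Apply Lemma 2 with $r_n=n\sqrt{\log n/\psi(\log n)}$. Each marginal probability is at least the joint probability, so $\imath^+\le-\log p(X_1)$. □

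## Appendix C: Proof of Theorem 2

Call a subset of $\mathbb R^k$ *binary* if it is a finite Boolean combination of semialgebraic conditions on at most two coordinates. Binary sets are pairwise.

*Lemma 3:* If $S\subseteq\mathbb R^k$ is semialgebraic and $\{<,S\}$ does not read a grid, then $S$ is binary.

This lemma implies Theorem 2. If $S\in\mathcal S$ is not pairwise, then $\{<,S\}$ reads a grid, and so does the larger family $\mathcal S$. Apply Lemma 2 with $\psi=1$ and with $r_n$ replaced by $\max(r_n,n\sqrt{\log n})$.

We use the following standard facts [3, Chapter 2]:

- Semialgebraic sets have cylindrical decompositions.
- A semialgebraic set is a finite disjoint union of connected semialgebraic analytic submanifolds.
- A nonempty semialgebraic set $V$ satisfies $\dim(\overline V\setminus V)<\dim V$.
- The graph of a semialgebraic function of one variable lies in the zero set of a nonzero polynomial.

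*Proof of Lemma 3:* We use induction on $k$. The case $k\le2$ is immediate, so let $k\ge3$.

*Step 1: substitution.* Let $g:\mathbb R\to\mathbb R$ be semialgebraic, and let $S'\subseteq\mathbb R^{k-1}$ be obtained from $S$ by substituting $x_i=g(x_j)$, where $i\ne j$. We claim that $\{<,S'\}$ does not read a grid.

Suppose that it does, with sets $Y$ and $W_l$. For $\{<,S\}$, use the sets $Y\cup g(Y)$ and $W_l\cup g(W_l)$. Given $x^n$, let $x'$ be the subsample of those $x_t$ for which $g(x_t)$ also occurs in $x^n$. The new $J(x^n)$ equals the old $J(x')$. If $x^n$ contains $Y\cup g(Y)$, then $x'$ contains $Y$.

The $\{<,S'\}$-pattern of $x'$ is determined by the $\{<,S\}$-pattern of $x^n$ and the matrix $[1\{x_s=g(x_t)\}]$. The graph of $g$ is pairwise. Given the ranks, each monotone set has at most $4^n$ possible matrices, as in Step 4 of Appendix A. So the matrix of $g$ has $2^{O(n)}$ possible values, and $\{<,S\}$ reads a grid. This contradiction proves the claim.

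By induction, $S'$ is binary. Hence so is $S\cap\{x_i=g(x_j)\}$.

*Step 2: the boundary.* A *wall* is the zero set in $\mathbb R^k$ of a nonzero polynomial in at most two coordinates. We show that if the boundary $\partial S$ is not covered by finitely many walls, then $\{<,S\}$ reads a grid.

Choose a finite union $\Gamma$ of walls that minimizes $p=\dim(\partial S\setminus\Gamma)$. We have $p<k$. Partition $\partial S\setminus\Gamma$ into finitely many connected semialgebraic analytic submanifolds, each inside $S$ or disjoint from it. Some $p$-dimensional piece $V$ lies in no wall, since otherwise enlarging $\Gamma$ would lower $p$.

The closures of the other pieces meet $V$ in dimension less than $p$, and $\Gamma$ is closed. So $\partial S$ coincides with $V$ near some point of $V$. After reordering the coordinates, there are open boxes $B_1\subset\mathbb R^p$ and $B_2\subset\mathbb R^q$, with $q=k-p$, and a semialgebraic analytic map $\varphi:B_1\to B_2$, such that

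$$\partial S\cap(B_1\times B_2)=V\cap(B_1\times B_2)=\operatorname{graph}\varphi.$$

Suppose that the first component $\varphi_1$ depended on at most one variable. Then an open part of $V$ would lie in a wall. By analyticity and connectedness, all of $V$ would lie in it, which is false.

Thus two partial derivatives of $\varphi_1$, say the first two, are not identically zero. They are analytic, so both are nonzero at some point. Shrink $B_1$ so that $\varphi_1$ is strictly monotone in each of these two variables.

Fix the other $p-2$ variables. Choose $m$ values of the first variable. Then choose $m$ values of the second, one at a time, so that $\varphi_1$ takes distinct values at the resulting points $y_1,\dots,y_{m^2}\in B_1$. At each choice only finitely many values have to be avoided.

Let $Y$ be the set of all coordinates of the $y_j$, and let $W_j$ be the set of coordinates of $\varphi(y_j)$. Then $|Y|\le2m+k$ and $|W_j|\le k$. Since the numbers $\varphi_1(y_j)$ are distinct, $|J(x^n)|\le n$.

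Given the pattern of a sample containing $Y$, specify a sample index for each point of $Y$. For each $l\le q$, also mark the indices $t$ with $x_t\in\{\varphi_l(y_j):j\le m^2\}$. There are at most $n^{2m+k}2^{qn}$ choices. For every $j$, and every tuple $v$ of sample values whose $l$-th entry is marked for $l$, the pattern now tells whether $(y_j,v)\in S$. All such tuples $v$ lie in $B_2$.

The indicator of $S$ is constant on the graph and on each component of its complement in $B_1\times B_2$. It is not constant on the whole box, because the graph lies in $\partial S$. There are two cases.

- The indicator is constant off the graph. This always holds for $q\ge2$, since the complement is then connected. The pattern tells whether $v=\varphi(y_j)$, and so determines $J(x^n)$.
- We have $q=1$, and the indicator differs on the two sides of the graph. The pattern tells, for all $j$, whether $v>\varphi(y_j)$, or else it tells, for all $j$, whether $v\ge\varphi(y_j)$. This identifies each marked $v$ among the numbers $\varphi(y_j)$, and again determines $J(x^n)$.

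So $\{<,S\}$ reads a grid. Under the hypothesis of the lemma, we conclude that $\partial S\subseteq\Gamma$ for some finite union $\Gamma$ of walls.

*Step 3: connected binary pieces.* Given finitely many semialgebraic conditions on at most two coordinates, we claim that $\mathbb R^k$ has a finite partition into connected binary sets on which each condition is constant.

We prove this by a separate induction on $k$. For $k=1$, use points and intervals. For $k>1$, decompose each $(x_j,x_k)$-plane cylindrically. We obtain finitely many points and intervals partitioning the $x_j$-axis, and finitely many semialgebraic functions $g(x_j)$ that are continuous on each of them. Every condition involving $x_k$ is determined by these pieces and by the signs of $x_k-g(x_j)$.

Apply the induction hypothesis in $\mathbb R^{k-1}$ to the remaining conditions, to membership in these pieces, and to all conditions $g(x_j)<g'(x_{j'})$. Over each resulting set, the functions $g(x_j)$ are continuous and have a fixed order. Their graphs, and the bands between and beyond them, are connected and binary. They form the required partition.

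*Step 4: conclusion.* Apply Step 3 to the walls of $\Gamma$. Each piece outside $\Gamma$ is connected and misses $\partial S$, so it lies inside $S$ or is disjoint from it. Hence $S\setminus\Gamma$ is binary.

By cylindrical decomposition in the plane, $\Gamma$ is covered by finitely many graphs $\{x_i=g(x_j)\}$ with $i\ne j$ and $g$ semialgebraic, possibly constant. By Step 1, $S$ meets each graph in a binary set. The union of these sets with $S\setminus\Gamma$ is $S$. □

## Appendix D: Proof of Theorem 3

Up to a permutation of the indices, a pattern is determined by the multiplicities of the distinct values and by a plane binary tree on them. There are thus at most $2^n4^n$ orbits of patterns. Put $Q^n(z)=8^{-n}/|\text{orbit of }z|$. For an i.i.d. source, $P^n$ is constant on orbits, so $R_n\le3n$.

For the lower bound, let $K$ be a large power of two. Start with $[0,1)$ as the only *block* of generation $0$. Divide each block into $K$ equal dyadic *cells*, and attach an independent fair bit to each cell. Keep the first three quarters of the cell if its bit is $0$, and the last three if it is $1$. The quarters that are kept are the blocks of the next generation.

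Generation $k$ has $N=(3K)^k$ blocks. Giving each of them mass $1/N$ defines a probability without atoms. Let $\mu_\theta$ be the corresponding i.i.d. source, where $\theta$ lists the bits of each generation from left to right.

Take $n=n_k=K^2N$. The two halves of a cell of generation $k$ have expected sample counts $K/3$ and $2K/3$. Call a block *good* if, in each of its cells, both halves are occupied and the half with larger mass has more sample points.

By Chernoff's bound, a block fails to be good with probability $Ke^{-\Omega(K)}$, uniformly in $k$ and $\theta$. This is at most $1/4$ for large $K$. Moving one sample point changes the number of good blocks by at most two. By McDiarmid's inequality, fewer than $N/2$ blocks are good with probability at most $\exp(-N/(32K^2))$, which is summable in $k$.

Consider the sample points in a dyadic interval whose two halves are both occupied. Two of these points $x,y$ lie in the same half exactly when $(x,y,z)\in S_{\rm tree}$ for some sample point $z$ in the interval. So if we know which run of the sorted sample belongs to a good block, the pattern splits the run into cells and their halves. Comparing the counts then gives the $K$ bits of the block.

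Let $T_k(\theta)$ consist of the patterns for which this procedure returns the true bits, for some division of the sorted sample into $N$ possibly empty runs and some choice of at least $N/2$ of the runs. Condition 1) of Lemma 1 holds by the above.

There are at most $\binom{n+N}{N}\le(e(K^2+1))^N$ divisions and $2^N$ choices of runs. Each specifies at least $KN/2$ independent fair bits. For large $K$,

$$\Pr\nolimits_\theta(z\in T_k(\theta))\le\big(2e(K^2+1)\big)^N2^{-KN/2}\le2^{-KN/4}.$$

Lemma 1 applies with $\rho_k=KN/12=n_k/(12K)$, so we may take $c_0=1/(12K)$. □

## Appendix E: Proof of Theorem 5

Write $I=I(\mu)$ and fix $\gamma>0$. By Step 1 of Appendix A and Proposition 1, with probability one $d\mu^n/d\mu_0^n\le2^{n(I+\gamma)}$ for all large $n$. The probability that this inequality holds together with $P^n(Z_n)>2^{n(I+2\gamma)}P_0^n(Z_n)$ is at most $2^{-\gamma n}$. So the upper limit is at most $I+2\gamma$.

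For the lower limit, quantize each attribute by a finite partition into intervals. Let $H$ be the sum of the entropies of the $d$ quantized marginals, and let $h$ be the entropy rate of the quantized source. We can arrange that $H-h>I-\gamma$. To do so, choose $n_0$ with $D(\mu^{n_0}\|\mu_0^{n_0})>n_0(I-\gamma)$. Then choose partitions fine enough to preserve this inequality, and use superadditivity, as in [5].

Let permutations of $\{1,\dots,n\}$ act on each attribute separately. By the Shannon–McMillan–Breiman and ergodic theorems, with probability one the quantized word eventually lies in a fixed set of at most $2^{n(h+\gamma)}$ words, each with an orbit of size at least $2^{n(H-\gamma)}$.

Say that a word *fits* a pattern if, in each attribute, its letters are a nondecreasing function of the ranks. The true quantized word fits $Z_n$, and at most one word in each orbit fits a given pattern. Since $\mu_0^n$ is invariant under the permutations, each word in our set fits $Z_n$ with $\mu_0$-probability at most $2^{-n(H-\gamma)}$.

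Thus $Z_n$ eventually lies in a set $T_n$ with $P_0^n(T_n)\le2^{-n(I-3\gamma)}$. The probability that $Z_n\in T_n$ and $P^n(Z_n)<2^{n(I-4\gamma)}P_0^n(Z_n)$ is at most $2^{-\gamma n}$. So the lower limit is at least $I-4\gamma$. Let $\gamma\to0$. □
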